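# Simultaneous Perturbation Newton Algorithms: A Counterexample and a Short Convergence Proof for a Repaired Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** Bhatnagar and Prashanth state that their two three-simulation Newton algorithms for the long-run average cost converge almost surely to a neighbourhood of the equilibria of a projected Newton flow. We show that this is false for the algorithms as published, already for a two-state chain and a strongly convex objective of one variable. We then repair the first algorithm by correcting a sign, using restarted simulations of growing length, and projecting in the metric of the Hessian estimate. We add to the original hypotheses continuity of the transition kernel and a second-moment bound on the cost. For small perturbation size, we prove that the repaired iterates almost surely end up near the Karush–Kuhn–Tucker (KKT) set, provided that either very short steps are skipped or the KKT values contain no interval. The proof uses no differential equation. It also covers a gradient-averaged form of the second algorithm with uniformly positive definite and bounded scaling matrices.

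**Keywords** Simultaneous perturbation · Newton algorithms · Long-run average cost · Almost sure convergence · Counterexample

## 1 Introduction

Simultaneous perturbation methods estimate the derivatives of a simulated objective from a number of runs that does not grow with the dimension. Spall introduced such estimates for the gradient [1] and later for the Hessian [2]. For the long-run average cost of a Markov process, Bhatnagar and Prashanth [3] proposed two Newton algorithms that use three simulations. Their main result, Theorem 4.1 of [3], asserts that the first algorithm converges almost surely to an $\eta$-neighbourhood of a set $K$ of equilibria when the perturbation size $\delta$ is small. Their proof follows the ordinary differential equation (ODE) method. It invokes an averaging theorem for Markov noise, Hirsch's lemma, the Borkar–Meyn theorem, the Kushner–Clark theorem and LaSalle's principle.

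Several later works are close to this question. Pachal et al. [4] analyse Newton schemes driven by noisy function values. Kartikey and Bhatnagar [5] use a descent inequality to obtain mean-square bounds for a smoothed functional Newton scheme on a finite state space. For unconstrained gradient search with persistent bias, Tadić and Doucet [6] prove convergence to a neighbourhood of the chain-recurrent set, which equals the stationary set when the critical values have measure zero. Bolte et al. [7] treat inexact subgradient methods for semialgebraic functions.

Our aim was a simpler proof of Theorem 4.1 of [3]. **That theorem cannot be proved at its stated strength, because it is false.** The published algorithms divide a cost difference by a perturbation that is independent of that difference. The resulting gradient estimate has conditional mean zero for every objective. Theorem 5.1 below turns this observation into a counterexample for both algorithms. We have not found it reported elsewhere.

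Our positive result, Theorem 4.1 below, therefore concerns a modified algorithm and needs one additional hypothesis on the model, Assumption 2.4. It places the iterates near the KKT set, either when short steps are skipped or when the KKT values contain no interval. The KKT set lies in $K$ whenever the objective strictly decreases along the flow of [3] outside $K$, and in that case we recover the conclusion stated in [3].

The proof rests on the observation that the Hessian estimate need not be accurate. It is enough that it stays bounded and varies slowly. One estimate for linear recursions then handles both the Hessian and the search direction, and the remaining argument is deterministic descent. The main external tools are the convergence of $L^2$-bounded martingales and the theorems of Prokhorov and Weierstrass.

The individual devices are known. Growing run lengths are used by L'Ecuyer and Glynn [8]. The difficulty with combining a scaled step and a Euclidean projection is discussed in [9], and projection in the scaling metric is the standard remedy [10]. Averaging to obtain pathwise accurate directions appears in [11], and dead zones against persistent errors appear in [12]. Lemma 4.1 is the Krylov–Bogoliubov argument. Lemma 4.2 uses the perturbed-state device of [13]. The barrier argument for Theorem 4.1(ii) is a discrete form of one found, for example, in [7, Lemma 4].

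Sections 2 and 3 give the model and the algorithms. Section 4 contains the convergence proof, Sect. 5 the counterexamples, and Sect. 6 a summary.

## 2 The Framework

Let $C\subset\mathbb R^N$ be nonempty, compact and convex. Perturbed parameters may leave $C$, so the model must be defined on $C'=\{\theta:\operatorname{dist}(\theta,C)\le r_0\}$ for some $r_0>0$.

For $\theta\in C'$, let $p(\theta,x,dy)$ be a transition kernel on a closed subset of $\mathbb R^d$. The chain $\{X_m\}$ starts from a fixed state $x_0$, and $E_\theta$ denotes expectation when the parameter is held at $\theta$. The chain is ergodic: it has a unique invariant probability $\pi_\theta$, and the long-run average of the Lipschitz cost $h$ is
$$J(\theta)=\int h\,d\pi_\theta .$$
A random parameter sequence $\{\theta(m)\}$ is *nonanticipative* if the law of $X_{m+1}$, given the parameters and states up to time $m$, is $p(\theta(m),X_m,\cdot)$.

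The first three assumptions are those of [3].

**Assumption 2.1** $J$ is of class $C^2$ on a neighbourhood of $C'$.

**Assumption 2.2** There is a continuous function $V$, tending to infinity as $\|x\|\to\infty$, such that $\sup_m E[V(X_m)^2]<\infty$ for every nonanticipative sequence. Outside some compact set, the conditional drift of $V(X_m)$ is at most a fixed negative constant.

**Assumption 2.3** The map $\Gamma$ sends $N\times N$ matrices to symmetric positive definite matrices. If $A_n-B_n\to0$, then $\Gamma(A_n)-\Gamma(B_n)\to0$. Both $\Gamma(A)$ and $\Gamma(A)^{-1}$ are bounded on bounded sets.

The text of [3] also prescribes $\Gamma(A)=A$ for all symmetric positive definite $A$. This contradicts Assumption 2.3 (take $A=I/n$) and would make the theorem vacuous. We drop it, as do the experiments in [3], which clip the eigenvalues to a fixed interval.

The next assumption is not listed in [3].

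**Assumption 2.4** For every bounded continuous $f$, the function $p_\theta f(x):=\int f(y)\,p(\theta,x,dy)$ is continuous in $(\theta,x)$. Also, $\sup_m E[h(X_m)^2]<\infty$ for every nonanticipative sequence.

Conditions of both kinds enter the argument of [3]. Its Lemma 4.1 uses second moments of the state, and it appeals to the averaging theory of [14, Chap. 6], which is formulated for continuous kernels.

Let $\Pi$ be the Euclidean projection onto $C$, and put
$$\hat\Pi(\theta,v)=\lim_{t\downarrow0}\frac{\Pi(\theta+tv)-\theta}{t},\qquad v(\theta)=-\Gamma(\nabla^2J(\theta))^{-1}\nabla J(\theta).$$
The vector $\hat\Pi(\theta,v)$ vanishes exactly when $v$ lies in the normal cone to $C$ at $\theta$. The limit set of [3] and the KKT set are, respectively,
$$K=\{\theta\in C:\hat\Pi(\theta,v(\theta))=0\},\qquad S=\{\theta\in C:\nabla J(\theta)^T(y-\theta)\ge0\ \ \forall y\in C\}.$$
They coincide in the interior of $C$. For $A\subset C$, write $A^\eta=\{\theta\in C:\operatorname{dist}(\theta,A)<\eta\}$.

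## 3 The Algorithms

The step-sizes and perturbations are as in [3].

**Assumption 3.1** The positive sequences $a(n),b(n),c(n)$ are square summable but not summable. They satisfy $a(n)=o(c(n))$ and $c(n)=o(b(n))$.

**Assumption 3.2** The components of $\Delta(n),\hat\Delta(n)\in\mathbb R^N$, $n\ge0$, are i.i.d., bounded and centred, with $E[\Delta_1(0)^{-2}]<\infty$. The pair $(\Delta(n),\hat\Delta(n))$ is drawn independently of $\mathcal F_n$, the history before iteration $n$.

Write $\Delta^{-1}$ for the vector of reciprocals of the components of $\Delta$, and let $U(n)=\Delta(n)+\hat\Delta(n)$. Iteration $n$ runs three simulations, with parameters $\theta^\pm(n)=\theta(n)\pm\delta U(n)$ and $\theta^o(n)=\theta(n)$. From cost estimates $Y^+(n),Y^-(n),Y^o(n)$ it forms
$$G(n)=\frac{Y^+(n)-Y^-(n)}{2\delta}\,\Delta(n)^{-1},$$
$$W(n)=\frac{Y^+(n)+Y^-(n)-2Y^o(n)}{\delta^2}\,\Delta(n)^{-1}\big(\hat\Delta(n)^{-1}\big)^T .$$
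All initial values are deterministic.

### 3.1 Algorithm 1 and Its Repair

In [3], a block length $L$ is fixed, and iteration $n$ occupies the times $nL\le l<(n+1)L$. For $w\in\{+,-,o\}$, the costs are averaged by
$$Z^w(l+1)=Z^w(l)+b(n)\big(h(X^w(l))-Z^w(l)\big),\qquad Z^w(0)=0, \tag{1}$$
and the estimate used is $Y^w(n)=Z^w(nL)$. The other updates are
$$H(n+1)=H(n)+c(n)\big(W(n)-H(n)\big),\qquad P(n)=\Gamma(H(n)), \tag{2}$$
$$\beta(n+1)=\beta(n)+c(n)\big(G(n)-P(n)\beta(n)\big), \tag{3}$$
$$\theta(n+1)=\Pi\big(\theta(n)-a(n)\beta(n)\big). \tag{4}$$
Equation (10) of [3] has $-G(n)$ in place of $G(n)$. We treat this as a misprint, and our counterexample covers both signs.

The repaired scheme, **Algorithm 1′**, has a threshold $\rho\ge0$ and deterministic run lengths $L(n)$ with $L(n)b(n)\to\infty$. Its iteration $n$ is as follows.

**Step 1** Restart each simulation at $x_0$, with its average at $0$. Run (1) for $L(n)$ steps under the parameter $\theta^w(n)$, and let $Y^w(n)$ be the final value.

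**Step 2** Perform (2) and (3).

**Step 3** Let $\tilde\theta(n)$ be the point of $C$ nearest to $\theta(n)-a(n)\beta(n)$ in the norm $(x^TP(n)x)^{1/2}$. Put $d(n)=(\tilde\theta(n)-\theta(n))/a(n)$.

**Step 4** Set $\theta(n+1)=\tilde\theta(n)$ if $\|d(n)\|\ge\rho$, and $\theta(n+1)=\theta(n)$ otherwise.

When $\rho=0$, Steps 3 and 4 agree with (4) if $N=1$ or if the unprojected point lies in $C$.

The optimality condition for the projection in Step 3 is
$$\big(y-\tilde\theta(n)\big)^TP(n)\big(d(n)+\beta(n)\big)\ge0\qquad\forall y\in C. \tag{5}$$
If the eigenvalues of $P(n)$ are at least $\lambda>0$, the choice $y=\theta(n)$ gives
$$d(n)^TP(n)\beta(n)\le-\lambda\|d(n)\|^2,\qquad\text{hence}\qquad\|d(n)\|\le\lambda^{-1}\|P(n)\beta(n)\|. \tag{6}$$

### 3.2 Algorithm 2 and Its Repair

The second algorithm of [3] uses the same estimates $Y^w(n)=Z^w(nL)$ and the update
$$\theta(n+1)=\Pi\big(\theta(n)-a(n)M(n)G(n)\big). \tag{7}$$
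Here $M(n)$ is the image under $\Gamma$ of an $\mathcal F_n$-measurable estimate of the inverse Hessian. The form of that estimate plays no role below.

**Algorithm 2′** is Algorithm 1′ with Step 2 replaced by
$$\bar g(n+1)=\bar g(n)+c(n)\big(G(n)-\bar g(n)\big),\qquad\beta(n)=M(n)\bar g(n),\qquad P(n)=M(n)^{-1}.$$
The gradient is thus averaged before it is scaled, as in [5].

## 4 Convergence Analysis

### 4.1 Convergence Analysis of Algorithm 1′

Assumptions 2.1–2.4, 3.1 and 3.2 hold throughout this subsection. We first show that Step 1 estimates $J$ uniformly. Its output has the form
$$Y_n=\sum_{m<L(n)}w_{n,m}\,h(X_m),\qquad w_{n,m}=b(n)(1-b(n))^{L(n)-1-m}.$$
For large $n$, the weights are nonnegative, nondecreasing in $m$, and at most $b(n)$. Their sum $1-(1-b(n))^{L(n)}$ tends to $1$.

**Lemma 4.1** *We have $\sup_n\sup_{\theta\in C'}E_\theta[Y_n^2]<\infty$ and $\sup_{\theta\in C'}|E_\theta Y_n-J(\theta)|\to0$.*

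*Proof* First,
$$\sup_m\sup_{\theta\in C'}E_\theta\big[V(X_m)^2+h(X_m)^2\big]<\infty. \tag{8}$$
Otherwise, for each $k\ge1$ some $\theta_k$ makes the supremum over $m$ exceed $4^k$. Choosing $\theta_k$ with probability $2^{-k}$ at time $0$ and keeping it fixed would then violate Assumption 2.2 or 2.4. The second-moment bound follows from (8) and Minkowski's inequality.

For the second assertion, compactness of $C'$ and continuity of $J$ reduce the task to the following. Along any subsequence with $\theta_n\to\theta$, we must find a further subsequence on which $E_{\theta_n}Y_n\to J(\theta)$.

Let $\mu_n=\sum_m w_{n,m}\operatorname{Law}_{\theta_n}(X_m)$. These measures are tight by (8), so a further subsequence converges weakly to a probability $\mu$. For bounded continuous $f$, summation by parts gives
$$\Big|\int(p_{\theta_n}f-f)\,d\mu_n\Big|=\Big|\sum_m w_{n,m}E_{\theta_n}\big[f(X_{m+1})-f(X_m)\big]\Big|\le2b(n)\sup|f|.$$
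By Assumption 2.4, $p_{\theta_n}f\to p_\theta f$ boundedly and uniformly on compact sets. Hence $\int(p_\theta f-f)\,d\mu=0$, and so $\mu=\pi_\theta$. Since $\int h^2d\mu_n$ is bounded by (8), we obtain $E_{\theta_n}Y_n=\int h\,d\mu_n\to\int h\,d\pi_\theta=J(\theta)$. □

The next lemma is deterministic.

**Lemma 4.2** *Suppose that*
$$x_{n+1}=x_n+c(n)(u_n+\xi_n-A_nx_n),$$
*where $\sum_n c(n)\xi_n$ converges and, for large $n$, $A_n$ is symmetric with eigenvalues in $[\lambda,1/\lambda]$, $\lambda>0$. Then every sequence with $z_{n+1}-z_n=o(c(n))$ satisfies*
$$\limsup_n\|x_n-z_n\|\le\lambda^{-1}\limsup_n\|u_n-A_nz_n\|.$$

*Proof* Let $R_n=\sum_{k\ge n}c(k)\xi_k$, which tends to $0$, and let $e_n=x_n+R_n-z_n$. Then
$$e_{n+1}=(I-c(n)A_n)e_n+c(n)(u_n-A_nz_n+A_nR_n)-(z_{n+1}-z_n).$$
Take any $s>\limsup\|u_n-A_nz_n\|$. For large $n$, we have $\|e_{n+1}\|\le(1-\lambda c(n))\|e_n\|+c(n)s$. The positive part of $\|e_n\|-s/\lambda$ therefore contracts by the factor $1-\lambda c(n)$ at each step. It tends to $0$ because $\sum c(n)=\infty$. □

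We apply the lemma to matrices by viewing them as vectors, with the Frobenius norm.

**Proposition 4.1** *There are deterministic constants $\delta_0>0$ and $\lambda\in(0,1]$, and a deterministic function $\varepsilon(\delta)=o(\delta)$, with the following property. For every $\delta\in(0,\delta_0)$ and $\rho\ge0$, almost surely, for all large $n$,*
$$\lambda I\preceq P(n)\preceq\lambda^{-1}I\qquad\text{and}\qquad\|P(n)\beta(n)-\nabla J(\theta(n))\|\le\varepsilon(\delta). \tag{9}$$

*Proof* Choose $\delta_0$ so that $\delta_0\|U(n)\|\le r_0$ almost surely. For $\theta\in C$, define
$$g_\delta(\theta)=E\Big[\frac{J(\theta+\delta U)-J(\theta-\delta U)}{2\delta}\,\Delta^{-1}\Big],$$
$$H_\delta(\theta)=E\Big[\frac{J(\theta+\delta U)+J(\theta-\delta U)-2J(\theta)}{\delta^2}\,\Delta^{-1}(\hat\Delta^{-1})^T\Big].$$
For fixed $\delta$, both functions are Lipschitz in $\theta$.

Since $\nabla^2J$ is uniformly continuous on $C'$, Taylor's formula shows that the first quotient equals $U^T\nabla J(\theta)+o(\delta)$, uniformly in $\theta$ and $U$. Assumption 3.2 gives $E[\Delta^{-1}U^T]=I$. Hence
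$$\varepsilon(\delta):=\sup_C\|g_\delta-\nabla J\|+\delta^2=o(\delta).$$
The second quotient is bounded independently of $\delta$. Thus $\|H_\delta\|\le R$ on $C$, with $R$ independent of $\delta$. By Assumption 2.3, choose $\lambda\in(0,1]$ such that $\Gamma(A)$ has its eigenvalues in $[\lambda,1/\lambda]$ whenever $\|A\|\le R+1$.

Now fix $\delta$. Condition on $\mathcal F_n$ and on the current perturbations, and apply Lemma 4.1. This shows that $G(n)$ and $W(n)$ are bounded in $L^2$, and that
$$E[G(n)\mid\mathcal F_n]=g_\delta(\theta(n))+o(1),\qquad E[W(n)\mid\mathcal F_n]=H_\delta(\theta(n))+o(1). \tag{10}$$
Let $\xi_n$ be $G(n)$ or $W(n)$ minus its conditional mean. The partial sums of $\sum c(n)\xi_n$ form an $L^2$-bounded martingale, so the series converges almost surely. Fix a sample path on which both series converge. Lemma 4.2 now applies to (2) with $A_n=I$, and to (3) with $A_n=P(n)$ once $P(n)$ is controlled. We use it four times.

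(a) In (2), take $z_n=0$. Then $\limsup\|H(n)\|\le R$, which proves the first part of (9).

(b) In (3), take $z_n=0$. Then $\beta(n)$ is bounded. By (6), $\theta(n+1)-\theta(n)=O(a(n))=o(c(n))$. Any Lipschitz function of $\theta(n)$ is therefore an admissible $z_n$.

(c) In (2), take $z_n=H_\delta(\theta(n))$. Then $H(n)-H_\delta(\theta(n))\to0$, and so $P(n)-\Gamma(H_\delta(\theta(n)))\to0$.

(d) Let $s>0$. The map $\Gamma(H_\delta)^{-1}g_\delta$ is continuous on $C$, so some polynomial map $\varphi$ satisfies $\|g_\delta-\Gamma(H_\delta)\varphi\|\le s$ on $C$. In (3), take $z_n=\varphi(\theta(n))$. By (c), $\limsup\|\beta(n)-z_n\|\le s/\lambda$. Consequently
$$\limsup_n\|P(n)\beta(n)-g_\delta(\theta(n))\|\le s/\lambda^2+s.$$

Since $s$ is arbitrary, $P(n)\beta(n)-g_\delta(\theta(n))\to0$. The second part of (9) follows from the definition of $\varepsilon(\delta)$. □

The rest of the argument is deterministic and uses only (9). Let $D=1+\operatorname{diam}C$, and define
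$$Q(\theta)=\max_{y\in C}\nabla J(\theta)^T(\theta-y).$$
This function is continuous and nonnegative on $C$, and it vanishes exactly on $S$.

**Lemma 4.3** *On any path that satisfies (9) for large $n$, the following hold for large $n$, with $\varepsilon=\varepsilon(\delta)$:*
$$J(\tilde\theta(n))\le J(\theta(n))-\big(\tfrac\lambda2\|d(n)\|-\varepsilon\big)\|\tilde\theta(n)-\theta(n)\|, \tag{11}$$
$$Q(\theta(n))\le D\big(\varepsilon+\tfrac2\lambda\|d(n)\|\big). \tag{12}$$

*Proof* Omit the index $n$ and put $g=P\beta$, which is bounded by (9). Let $\Lambda$ be a Lipschitz constant of $\nabla J$ on $C$. By (6) and (9),
$$J(\tilde\theta)-J(\theta)\le a\nabla J(\theta)^Td+\tfrac12\Lambda a^2\|d\|^2\le a\|d\|\big(\varepsilon-\lambda\|d\|+\tfrac12\Lambda a\|d\|\big).$$
This gives (11) once $\Lambda a\le\lambda$.

For $y\in C$, (5) gives
$$g^T(\theta-y)=g^T(\tilde\theta-y)-a\,g^Td\le(y-\tilde\theta)^TPd+a\|g\|\|d\|.$$
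The right side is at most $2D\|d\|/\lambda$ once $a\|g\|\le D/\lambda$. Replacing $g$ by $\nabla J(\theta)$ on the left costs at most $D\varepsilon$, which gives (12). □

**Theorem 4.1** *Let Assumptions 2.1–2.4, 3.1 and 3.2 hold, and run Algorithm 1′. Suppose that either*

*(i) $\rho=\delta$, or*

*(ii) $\rho=0$ and $J(S)$ contains no interval of positive length.*

*Then for every $\eta>0$ there is $\hat\delta>0$ such that, for each $\delta\in(0,\hat\delta)$, almost surely $\theta(n)\in S^\eta$ for all large $n$. In case (i), $\theta(n)$ also converges to a point.*

*Proof* For $r>0$, let $q(r)>0$ be the minimum of $Q$ on the compact set $C\setminus S^r$, with $q(r)=1$ if this set is empty. We always take $\hat\delta\le\delta_0$ and work on a path satisfying (9).

*Case (i).* Choose $\hat\delta$ so that $\varepsilon(\delta)\le\lambda\delta/4$ and $3D\delta/\lambda<q(\eta)$ for $\delta<\hat\delta$. By (11), for large $n$,
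$$J(\theta(n+1))\le J(\theta(n))-\tfrac{\lambda\delta}{4}\|\theta(n+1)-\theta(n)\|,$$
whether the step is accepted or skipped. Since $J$ is bounded on $C$, the path has finite length and converges to some $\theta^*$.

An accepted step has length at least $\delta a(n)$, and $\sum a(n)=\infty$. Hence infinitely many steps are skipped. Passing to the limit in (12) along these steps gives $Q(\theta^*)\le3D\delta/\lambda<q(\eta)$. So $\theta^*$ lies in $S^\eta$, which is open in $C$.

*Case (ii).* Put $\gamma(r)=\lambda q(r)/(4D)$, and suppose that $\varepsilon(\delta)\le\lambda\gamma(r)/4$. Then (12) and (11), in that order, show that for large $n$
$$\theta(n)\notin S^r\ \Longrightarrow\ \|d(n)\|\ge\gamma(r)\ \text{ and }\ J(\theta(n+1))\le J(\theta(n))-\tfrac{\lambda\gamma(r)}4\|\theta(n+1)-\theta(n)\|. \tag{13}$$

Let $\tau=\lambda\gamma(\eta/2)\eta/8$. The complement of $J(S)$ is dense, so it contains a finite set $T$ that meets every open subinterval of $J(C)$ of length $\tau$. Since $S$ is compact, we can fix $r>0$ such that $J(S^r)$ is at a positive distance from $T$. Choose $\hat\delta$ so that (13) holds for both radii $r$ and $\eta/2$ when $\delta<\hat\delta$.

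The increments of $J(\theta(n))$ tend to $0$, by (6) and (9). A late step with $J(\theta(n))\le t<J(\theta(n+1))$ for some $t\in T$ would therefore start outside $S^r$, which (13) forbids. So no point of $T$ lies strictly between the lower and upper limits of $J(\theta(n))$. It follows that
$$\limsup_nJ(\theta(n))-\liminf_nJ(\theta(n))<\tau. \tag{14}$$

The path visits $S^{\eta/2}$ infinitely often, since otherwise (13) and $\sum a(n)=\infty$ would drive $J(\theta(n))$ to $-\infty$. Suppose that $\theta(n)\notin S^\eta$ for some large $n$. The path then travels at least $\eta/2$ up to its next visit to $S^{\eta/2}$, and by (13) the objective drops by at least $\tau$ on the way. By (14), this can happen for only finitely many $n$. □

We now recover the conclusion stated in [3].

**Corollary 4.1** *In the setting of Theorem 4.1, suppose that $\nabla J(\theta)^T\hat\Pi(\theta,v(\theta))<0$ on $C\setminus K$. Then the conclusion holds with $K^\eta$ in place of $S^\eta$.*

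*If $N=1$, this condition and the condition on $J(S)$ both hold automatically. In that case the conclusion holds for (2)–(4) as they stand, with the cost estimates of Step 1.*

*Proof* If $\theta\in S$, then $\nabla J(\theta)^T(\Pi(\theta+tv)-\theta)\ge0$ for all $t$ and $v$. Thus $\nabla J(\theta)^T\hat\Pi(\theta,v(\theta))\ge0$, which forces $\theta\in K$. So $S\subset K$.

If $N=1$, then $\hat\Pi(\theta,v(\theta))$ is either $0$ or a positive multiple of $-J'(\theta)$, which gives the stated condition. The set $J(S)$ is null by Remark 4.1 below, and Steps 3 and 4 with $\rho=0$ reduce to (4). □

The hypothesis of Corollary 4.1 is the strict form of the Lyapunov inequality used at the end of the proof in [3]. Proposition 5.1 shows that it does not hold in general.

*Remark 4.1* The condition on $J(S)$ holds if $J$ is convex on $C$, because $J(S)$ is then a single value. It also holds if $C$ is a polytope and $J$ is of class $C^N$. Indeed, each point of $S$ is a critical point of $J$ restricted to the relative interior of a face. By Morse's theorem [15], the critical values of a real $C^k$ function on an open subset of $\mathbb R^k$ form a null set.

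*Remark 4.2* The proof never compares $H_\delta$ with $\nabla^2J$. For symmetric perturbations, $H_\delta$ tends to $2\nabla^2J$, so $W(n)$ should be halved to obtain the true Newton scaling. Theorem 4.1 holds either way. It also holds if Step 1 returns the plain sample mean and $L(n)\to\infty$ arbitrarily slowly, because Lemma 4.1 applies to equal weights with $1/L(n)$ in place of $b(n)$.

### 4.2 Convergence Analysis of Algorithm 2′

**Theorem 4.2** *Let Assumptions 2.1–2.4, 3.1 and 3.2 hold. Suppose that the matrices $M(n)$ have eigenvalues in a fixed interval $[\lambda,1/\lambda]$, with $\lambda>0$ independent of $\delta$, as they do when $\Gamma$ clips eigenvalues. Then Theorem 4.1 holds for Algorithm 2′, under the same alternatives (i) and (ii).*

*Proof* Here $P(n)\beta(n)=\bar g(n)$. The relation (10) for $G(n)$ and the convergence of its martingale series hold as before. Apply Lemma 4.2 to $\bar g(n)$ with $A_n=I$.

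The choice $z_n=0$ shows that $\bar g(n)$ is bounded, so $\theta(n+1)-\theta(n)=o(c(n))$ by (6). The choice $z_n=g_\delta(\theta(n))$ then gives $\bar g(n)-g_\delta(\theta(n))\to0$. Thus (9) holds, and this is all that Lemma 4.3 and the proof of Theorem 4.1 require. □

## 5 Counterexamples

### 5.1 The Published Cost Estimates

Let $J:\mathbb R^N\to[1/4,3/4]$ be any $C^2$ function. Consider the chain on $\{0,1\}$ with $x_0=0$, $h(x)=x$ and $p(\theta,x,\{1\})=J(\theta)$. Its average cost is $J$. Run the three simulations with independent noise.

The remaining choices follow the experiments of [3], up to a shift of the index. The perturbations are symmetric $\pm1$ variables. The map $\Gamma$ symmetrizes a matrix and clips its eigenvalues to $[\lambda,1/\lambda]$, with $\lambda=0.15$. The step-sizes are
$$a(n)=(n+2)^{-1},\qquad c(n)=(n+2)^{-0.75},\qquad b(n)=(n+2)^{-0.66}.$$
Assumptions 2.1–2.4, 3.1 and 3.2 all hold, with $V(x)=x^2$.

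**Theorem 5.1** *In this model, fix any $L\ge1$, $\delta>0$ and $r>0$. Let $\theta(0)$ be an interior point of $C$, and let $\beta(0)=0$. For each of the published algorithms, (1)–(4) and (7),*
$$\Pr\big(\|\theta(n)-\theta(0)\|<r\ \text{for all }n\big)>0.$$
*This remains true for either sign of $G(n)$, and also if $Y^w(n)=Z^w((n+1)L)$ is used instead of $Z^w(nL)$.*

*Proof* Put $\kappa=\sqrt N L/\delta$. All the averages $Z^w(l)$ lie in $[0,1]$. The variable $Z^w(nL)$ is $\mathcal F_n$-measurable, while $E[\Delta(n)^{-1}\mid\mathcal F_n]=0$. Moreover, $|Z^w((n+1)L)-Z^w(nL)|\le Lb(n)$. In every variant, therefore,
$$\|G(n)\|\le\kappa,\qquad\|E[G(n)\mid\mathcal F_n]\|\le\kappa b(n). \tag{15}$$

Take $k$ so large that $c(n)\le\lambda$ and $a(n)\le\lambda c(n)/2$ for $n\ge k$. Let $A\in\mathcal F_k$ be the event that all three simulations are in state $0$ at all times $l<kL$. Its probability is at least $4^{-3kL}$. On $A$ we have $G(n)=0$ for $n<k$, so $\theta(k)=\theta(0)$ and $\beta(k)=0$.

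*Algorithm 1.* For $n\ge k$, the operator norm of $I-c(n)P(n)$ is at most $1-\lambda c(n)$. By induction, $\|\beta(n)\|\le\kappa/\lambda$ on $A$.

Let $v_n=E[\|\beta(n)\|^2\mid A]$. Square (3), and use (15) together with $c(n)\le b(n)$. This gives
$$v_{n+1}\le(1-\lambda c(n))v_n+3\kappa^2\lambda^{-1}c(n)b(n).$$
We have $v_k=0$ and $b(n+1)/b(n)\ge1-a(n)\ge1-\lambda c(n)/2$. A second induction yields $v_n\le6\kappa^2\lambda^{-2}b(n)$ for $n\ge k$. Hence
$$E\Big[\sum_{n\ge k}\|\theta(n+1)-\theta(n)\|\ \Big|\ A\Big]\le\sum_{n\ge k}a(n)\sqrt{v_n}\le\frac{3\kappa}{\lambda}\sum_{n\ge k}(n+2)^{-1.33}.$$
For large $k$, the right side is less than $r/2$. By Markov's inequality, the entire path has length less than $r$ with conditional probability at least $1/2$.

*Algorithm 2.* We may assume that the ball of radius $r$ about $\theta(0)$ lies in $C$. By (15), the sums $\sum_{j=k}^na(j)M(j)G(j)$ split into two parts. The first is a drift of norm at most $\kappa\lambda^{-1}\sum_{j\ge k}a(j)b(j)$. The second is a martingale whose second moment, given $A$, is at most $\kappa^2\lambda^{-2}\sum_{j\ge k}a(j)^2$.

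Both bounds tend to $0$ as $k\to\infty$. By Doob's inequality, for large $k$ all these sums have norm less than $r$ with conditional probability at least $1/2$. On that event the projection never acts, and $\|\theta(n)-\theta(0)\|<r$ for all $n$. □

**Corollary 5.1** *Theorems 4.1 and 4.2 of [3] are false, with $\Gamma$ understood as in Sect. 2.*

*Proof* Take $N=1$, $C=[-1,1]$ and $J(\theta)=(2-\cos\theta)/4$, which is strongly convex on $C$. The limit set in Theorem 4.2 of [3] consists of the points $\theta\in C$ with
$$J'(\theta)\,\hat\Pi\big(\theta,-\Gamma(J''(\theta)^{-1})J'(\theta)\big)=0.$$
Both this set and $K$ equal $\{0\}$. Apply Theorem 5.1 with $\theta(0)=1/2$ and $r=\eta=1/8$. For every $\delta>0$, with positive probability, the iterates stay at distance at least $1/4$ from $K^\eta$ forever. □

*Remark 5.1* The faulty step is Proposition 4.1 of [3], which treats $\theta^\pm(n)$ as slowly varying. These parameters jump by order $\delta$ whenever the perturbation is redrawn, while the averages move by only $O(b(n))$ in one block. The effect is not confined to a rare event. In the model above, (15) and Lemma 4.2 with $z_n=0$ give $\beta(n)\to0$ almost surely, whatever the gradient of $J$.

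### 5.2 The Euclidean Projection

Accurate estimates alone would not rescue the last step of the argument in [3].

**Proposition 5.1** *There are an ellipse $C\subset\mathbb R^2$, a quadratic $J$ and a map $\Gamma$ satisfying Assumption 2.3 such that $K=\{0\}$, while the exact iteration $\theta(n+1)=\Pi(\theta(n)+a(n)v(\theta(n)))$ stays bounded away from $0$ for every $\theta(0)\ne0$.*

*Proof* Let $J(\theta)=-(\theta_1^2+2\theta_2^2)/2$, and let $\Gamma$ be the constant map with value $\begin{pmatrix}2&1\\1&2\end{pmatrix}^{-1}$. Then $v(\theta)=B\theta$, where $B=\begin{pmatrix}2&2\\1&4\end{pmatrix}$. The form $\theta^TB\theta$ is positive definite. Set $C=\{\theta:\theta^TB\theta\le1\}$.

The only interior point of $K$ is $0$. A boundary point of $K$ would satisfy $B\theta=\mu(B+B^T)\theta$ for some $\mu\ge0$. Taking the inner product with $\theta$ gives $\mu=1/2$, so $(B-B^T)\theta=0$. This is impossible, because $B-B^T$ is invertible. Thus $K=\{0\}$.

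Finally, $\|\theta+aB\theta\|\ge\|\theta\|$ for $a>0$. Each step therefore either does not decrease the norm or ends on $\partial C$. Hence $\|\theta(n)\|\ge\min\{\|\theta(0)\|,\operatorname{dist}(0,\partial C)\}$ for all $n$. □

## 6 Conclusions

The convergence theorems of [3] fail for the published algorithms, because the cost averages do not respond to the current perturbation. For algorithms repaired by growing runs and a projection in the scaling metric, and under the added Assumption 2.4, we proved almost sure convergence to a neighbourhood of the KKT set. The proof consists of an ergodic lemma, a linear recursion estimate and a descent inequality.

The repair has a cost: the simulation effort per iteration is no longer bounded. We also need either a threshold or a condition on $J(S)$, and we do not know whether both can be dropped for an arbitrary $C^2$ objective. For the second algorithm, our result additionally requires gradient averaging and uniform bounds on the scaling matrices.
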